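\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{algo}{\textbf{Dynamics}}
\newtheorem{propo}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}

\begin{document}

\title{The Exact Worst-Case Stability Radius of Contractive Open Multi-Agent Systems on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies contractive Open Multi-Agent Systems (OMAS) in discrete time, assuming that the instantaneous equilibrium is unique and has bounded variation and that agents join with bounded error. A theorem by Franceschelli and Frasca guarantees their stability when the population never shrinks too much in one step. We replace this hypothesis by a necessary and sufficient condition. For every sequence of agent sets and interaction graphs, we determine the smallest stability radius that is valid for all such systems, possibly nonlinear and time-varying, with given constants. This radius is the supremum of the values of explicit concave flow problems, and when it is infinite some affine system is unstable. We deduce a sharp threshold that involves the contraction factor, the departure rate and the degree. We also show that departures need no restriction when the disturbances are bounded agent by agent and the network has subexponential growth. As an application, we bound the tracking error of a matrix-weighted Proportional Dynamic Consensus among mobile agents with bounded speed, range and density.
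\end{abstract}

\section{Introduction}\label{intro}

A multi-agent system is called \emph{open} when its agents can arrive and depart while the dynamics is running. Devices on a power grid and robots in a team behave in this way, and a fault or the end of a mission can remove many of them at once. Since the dimension of the state changes, the usual notions of equilibrium and stability have to be adapted. Several approaches are now available. They rely on statistical descriptors~\cite{HM}, on invariant sets for specific algorithms~\cite{HR}, or on switched and impulsive models with dwell-time conditions~\cite{Xue,Mir}.

Our starting point is the framework of Franceschelli and Frasca~\cite{FF}. They compare the state with the equilibrium of the frozen dynamics, called the point of interest, and divide the Euclidean error by the square root of the number $n_k$ of agents. Their main result \cite[Theorem~3.9]{FF} concerns systems in which the frozen dynamics contracts with factor $\gamma$, the normalized variation of the point of interest is at most $B$, and the normalized error of the arriving agents is at most $H$. It states that if
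\begin{equation}\label{eq:old}
n_{k+1}\ge\beta^2n_k\quad\text{for all $k$, with }\beta>\gamma,
\end{equation}
then the system is stable with radius $(B+H)/(1-\gamma/\beta)$.

Deplano, Bastianello, Franceschelli and Johansson~\cite[Theorem~1]{DBFJ} extended this result to paracontractive maps with sets of fixed points, with the same condition~\eqref{eq:old} and the same radius. A bound on the ratio of consecutive population sizes is also assumed in the recent analysis of a push-pull algorithm in~\cite{Tao}. The normalization by the population size is avoided in~\cite{DFG} by requiring paracontractivity in the infinity norm, a property that Euclidean contractions need not have. All these conditions are sufficient only. Moreover, the radius in \cite{FF,DBFJ} depends on the interaction graphs only through $\gamma$, $B$ and $H$, although the graphs decide how much of its error a departing agent can pass to those who stay.

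Our main contribution is Theorem~\ref{th:main}, which gives the exact worst-case radius for every sequence of agent sets and graphs. The worst case is taken over all time-varying dynamics that respect the graphs, have a unique point of interest, and satisfy the bounds $\gamma$, $B$, $H$. All these systems are stable if and only if that radius is finite. The theorem covers vector states, contraction in any $p$-norm with $1<p<\infty$, and disturbances bounded in any normalized $q$-norm with $p\le q\le\infty$. The setting of~\cite{FF} is contained in the case $p=q=2$. We do not treat the non-unique equilibria of~\cite{DBFJ}.

Three explicit criteria follow, which we describe here for $p=2$ and $B,H>0$. First, when $q=2$ and only the population sizes are known, stability is guaranteed exactly when \eqref{eq:old} holds on average, up to a constant factor. Second, when the disturbances are bounded agent by agent ($q=\infty$) and the degrees are at most $\Delta$, the sharp condition becomes $\gamma<\max\{\beta,(\Delta+1)^{-1/2}\}$. Third, when $q=\infty$ and the network has subexponential growth, every $\gamma<1$ gives stability for arbitrary arrivals and departures. We apply the last fact to a matrix-weighted version of the Open Proportional Dynamic Consensus of~\cite{FF}.

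Some of our tools come from other fields. The optimization problem behind our Lyapunov function is known in energy-optimal scheduling of tasks with precedence constraints~\cite{Pruhs,Aupy}. The norms of our extremal matrices are bounded by the classical Schur test, and two of our converse statements use Datko's argument~\cite{Datko} to pass from summability to exponential decay. The transfer of $2$-norm estimates to other norms under subexponential growth is familiar from spectral theory~\cite{Sturm}. What is new here is the identification of the worst-case error of a nonlinear open system with the value of a flow problem, and the stability criteria that result from it.

\paragraph*{Structure of the paper} Section~\ref{sec:model} describes the model. Section~\ref{sec:stability} contains the main theorem and the explicit criteria. Section~\ref{sec:app} deals with dynamic consensus, Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:concl} lists some open questions.

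\section{Open dynamical systems}\label{sec:model}

An \emph{open network} is a sequence of directed graphs $G_k=(V_k,E_k)$, $k\ge0$, where $V_k$ is a finite set of $n_k\ge1$ agents. As in~\cite{FF}, $R_k=V_k\cap V_{k+1}$ is the set of remaining agents and $A_k=V_{k+1}\setminus V_k$ is the set of arriving agents. Our neighborhoods include the agent itself: $N^v_k=\{v\}\cup\{w:(v,w)\in E_k\}$.

Each agent $v\in V_k$ has a state $x^v_k\in\real^m$, and $|\cdot|$ is the Euclidean norm on $\real^m$. The frozen dynamics at time $k$ is a map $F_k$ from $(\real^m)^{V_k}$ to itself, whose component $F^v_k(x)$ depends on $x$ only through the states $x^w$ with $w\in N^v_k$. An \emph{OMAS on the network} $\{G_k\}$ evolves by
\begin{equation}\label{eq:omas}
x^v_{k+1}=F^v_k(x_k),\qquad v\in R_k,
\end{equation}
together with some rule that initializes $x^v_{k+1}$ for $v\in A_k$. Inputs are absorbed in the dependence of $F_k$ on $k$. Since the graphs may be complete, this model includes the one in~\cite{FF}.

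We fix an exponent $p\in(1,\infty)$ and denote its conjugate by $p'$. For a vector $y$ indexed by $V_k$ and for $S\subseteq V_k$, we let $\|y\|_{q,S}$ be the $q$-norm of $(|y^v|)_{v\in S}$, which is zero if $S$ is empty. We abbreviate $\|y\|_S=\|y\|_{p,S}$ and $\|y\|=\|y\|_{p,V_k}$.

Our example combines proportional dynamic consensus~\cite{Freeman} with matrix weights~\cite{Trinh}. For $m=1$ and unit weights it is the algorithm studied in~\cite{FF}.

\begin{algo}[Matrix-weighted Open Proportional Dynamic Consensus]\label{dyn}
Let $\varepsilon>0$ and $\alpha\in(0,1/2)$, and let $u^v_k\in\real^m$ be the reference signal of agent $v$. Arriving agents set $x^v_{k+1}=u^v_{k+1}$, and remaining agents follow \eqref{eq:omas} with
\[
F^v_k(x)=x^v-\alpha(x^v-u^v_k)-\varepsilon\sum_{w\in N^v_k\setminus\{v\}}W^{vw}_k(x^v-x^w).
\]
\end{algo}

We shall analyze it under the following assumption, which does not limit how many agents join or leave.

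\begin{assumption}[Mobile network]\label{ass}
There are $\ell_0>0$ and $\ell_1,\ell_2\ge0$ such that, for every $k$,
\begin{enumerate}
\item $G_k$ is undirected and its degrees are at most $1/(2\varepsilon)$;
\item the weights are symmetric matrices with $0\preceq W^{vw}_k=W^{wv}_k\preceq I$;
\item the agents have positions in $\real^d$ at mutual distance at least $\ell_0$, neighbors are at distance at most $\ell_1$, and each remaining agent moves by at most $\ell_2$ between times $k$ and $k+1$.
\end{enumerate}
\end{assumption}

\section{Stability of open multi-agent systems}\label{sec:stability}

After recalling the notion of stability, we proceed as follows: (i) we localize the contraction inequality; (ii) we compute exactly how much error a given array of disturbances can produce; (iii) we characterize stability; (iv) we derive explicit criteria.

\subsection{Points of interest and their stability}

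For $p=2$, the next definition is that of~\cite{FF}.

\begin{definition}[Trajectory of Points of Interest and open stability]\label{def:stab}
If each $F_k$ has a unique fixed point $x^e_k$, then $\{x^e_k\}$ is the \emph{trajectory of points of interest} (TPI). We call the TPI, or the OMAS, \emph{open stable with radius} $R<\infty$ if for every $r>R$ there is $\delta>0$ such that
\[
n_0^{-1/p}\|x_0-x^e_0\|<\delta\quad\Longrightarrow\quad n_k^{-1/p}\|x_k-x^e_k\|<r\quad\text{for all }k\ge0 .
\]
\end{definition}

\subsection{Contractive OMAS}

\begin{definition}[Contractive OMAS]\label{def:contr}
Let $\gamma\in(0,1)$. An OMAS is \emph{contractive around} a sequence $z_k\in(\real^m)^{V_k}$ if
\begin{equation}\label{eq:contr}
\|F_k(x)-F_k(z_k)\|\le\gamma\|x-z_k\|\qquad\text{for all $x$ and $k$.}
\end{equation}
It is \emph{contractive} if it has a TPI and is contractive around it.
\end{definition}

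This requirement is weaker than the one in~\cite{FF}, which concerns all pairs of points. For $p=2$ it is the paracontractivity of~\cite{DBFJ} with a unique fixed point. Because the updates are local, \eqref{eq:contr} implies a family of weighted inequalities.

\begin{lemma}[Localized contraction]\label{lem:local}
Assume \eqref{eq:contr}, and let $h,\tilde h:V_k\to[0,\infty)$ satisfy $\tilde h^w\ge h^v$ whenever $w\in N^v_k$. Then, for all $x$,
\[
\sum_{v\in V_k}h^v|F^v_k(x)-F^v_k(z_k)|^p\le\gamma^p\sum_{w\in V_k}\tilde h^w|x^w-z^w_k|^p .
\]
\end{lemma}

\begin{IEEEproof}
For $s>0$, let $S=\{v:h^v>s\}$ and $\tilde S=\{w:\tilde h^w>s\}$. Let $\tilde x$ agree with $x$ on $\tilde S$ and with $z_k$ elsewhere. For $v\in S$ we have $N^v_k\subseteq\tilde S$, hence $F^v_k(\tilde x)=F^v_k(x)$. Applying \eqref{eq:contr} to $\tilde x$ gives
\[
\|F_k(x)-F_k(z_k)\|_S^p\le\gamma^p\|x-z_k\|_{\tilde S}^p .
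\]
Integration over $s\in(0,\infty)$ gives the claim.
\end{IEEEproof}

Given a trajectory and a sequence $\{z_k\}$, we define the \emph{error} $e_k=x_k-z_k$ and the \emph{disturbance} $\omega$ by
\begin{equation}\label{eq:dist}
\omega^v_0=|e^v_0|,\qquad
\omega^v_{k+1}=\begin{cases}|F^v_k(z_k)-z^v_{k+1}|,&v\in R_k,\\ |e^v_{k+1}|,&v\in A_k.\end{cases}
\end{equation}
When $z$ is the TPI, the first case equals $|x^{e,v}_{k+1}-x^{e,v}_k|$.

Our extremal examples have the following form. Let $\omega$ be any nonnegative array. Let $M_k$ be nonnegative $V_k\times V_k$ matrices of induced $p$-norm at most $\gamma$, with $M^{vw}_k=0$ for $w\notin N^v_k$. Taking $m=1$, set $x^e_0=0$ and
\[
F_k(x)=x^e_k+M_k(x-x^e_k),\qquad
x^{e,v}_{k+1}=\begin{cases}x^{e,v}_k-\omega^v_{k+1},&v\in R_k,\\0,&v\in A_k,\end{cases}
\]
and let $v\in A_k$ join with state $\omega^v_{k+1}$. We call this the \emph{affine OMAS with data} $(M_k,\omega_{k+1})_{k\ge0}$. It is contractive with TPI $\{x^e_k\}$, its disturbance at times $k\ge1$ is $\omega_k$, and its error satisfies
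\begin{equation}\label{eq:affine}
e^v_{k+1}=\begin{cases}(M_ke_k)^v+\omega^v_{k+1},&v\in R_k,\\ \omega^v_{k+1},&v\in A_k.\end{cases}
\end{equation}
For $m>1$, we use $M_k\otimes I$ and multiply each $\omega^v_k$ by one fixed unit vector.

\subsection{Chain gain function}

Fix a time $K$ and a nonempty set $S\subseteq V_K$. Errors can reach $S$ only along the following paths.

\begin{definition}[Chains and ancestors]
A \emph{chain} is a sequence $(v_i,\dots,v_j)$, with $0\le i\le j$ and $v_k\in V_k$, such that $v_{k+1}\in R_k$ and $v_k\in N_k^{v_{k+1}}$ for $i\le k<j$. It \emph{visits} the pairs $(k,v_k)$. We let $\mathcal C$ be the finite set of chains with $j=K$ and $v_K\in S$. The set $C_k$ of \emph{ancestors} at time $k\le K$ consists of the agents $v$ such that some chain in $\mathcal C$ visits $(k,v)$.
\end{definition}

Thus $C_K=S$, and $C_k$ is the union of the sets $N^v_k$ over $v\in C_{k+1}\cap R_k$. For a probability distribution $\pi$ on $\mathcal C$, let $\pi^v_k$ be the probability that the chain visits $(k,v)$. A chain visits at most one agent at each time, and it can visit an agent at the time of its arrival only at its first position. Therefore
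\begin{equation}\label{eq:mass}
\sum_{v\in S}\pi^v_K=1,\qquad\sum_{v\in V_k}\pi^v_k\le1,\qquad\sum_{k=1}^K\sum_{v\in A_{k-1}}\pi^v_k\le1 .
\end{equation}

\begin{definition}[Chain gain function]
The \emph{chain gain} of a nonnegative array $\omega$ is
\begin{equation}\label{eq:gain}
\Phi(\omega)=\max_\pi\sum_{k=0}^K\gamma^{K-k}\sum_{v\in C_k}\omega^v_k\,(\pi^v_k)^{1/p'} .
\end{equation}
\end{definition}

As a maximum of linear functions with bounded coefficients, $\Phi$ is continuous and subadditive.

\begin{propo}[Bounds on the chain gain]\label{prop:bounds}
For every nonnegative $\omega$,
\begin{equation}\label{eq:sandwich}
\Big(\sum_{k=0}^K\gamma^{p(K-k)}\|\omega_k\|^p_{C_k}\Big)^{1/p}\le\Phi(\omega)\le\sum_{k=0}^K\gamma^{K-k}\|\omega_k\|_{C_k},
\end{equation}
\begin{equation}\label{eq:split}
\Phi(\omega)\le\gamma^K\|\omega_0\|+\sum_{k=1}^K\gamma^{K-k}\|\omega_k\|_{C_k\cap R_{k-1}}
+\Big(\sum_{k=1}^K\gamma^{p(K-k)}\|\omega_k\|^p_{C_k\cap A_{k-1}}\Big)^{1/p}.
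\end{equation}
\end{propo}

\begin{IEEEproof}
The upper bounds follow from H\"older's inequality and \eqref{eq:mass}. We apply it at each time separately, except that in \eqref{eq:split} we apply it once to all the arrivals together.

For the lower bound, let $a^v_k=\gamma^{K-k}\omega^v_k$ and let $Z$ be the left-hand side of \eqref{eq:sandwich}, which we may assume positive. Draw a pair $(k,v)$ with $v\in C_k$ with probability $(a^v_k/Z)^p$, and then select a chain of $\mathcal C$ that visits it. We get $\pi^v_k\ge(a^v_k/Z)^p$, so $\Phi(\omega)\ge\sum_k\sum_{v\in C_k}a^v_k(a^v_k/Z)^{p-1}=Z$.
\end{IEEEproof}

The next result is the core of the paper.

\begin{theorem}[Exact propagation of disturbances]\label{th:prop}
Fix an open network, a time $K$ and a nonempty $S\subseteq V_K$.
\begin{enumerate}
\item If an OMAS on this network is contractive around $\{z_k\}$, then each trajectory satisfies $\|x_K-z_K\|_S\le\Phi(\omega)$, where $\omega$ is its disturbance \eqref{eq:dist}.
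\item For every nonnegative $\omega$, some affine OMAS has a trajectory with disturbance $\omega$ and $\|x_K-x^e_K\|_S=\Phi(\omega)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Steps 1 and 2 prove the first claim, and Step 3 proves the second. Let $y^v_k=|F^v_k(x_k)-F^v_k(z_k)|$. For the first claim, the only properties of $\omega$ that we use are
\begin{equation}\label{eq:rec}
|e^v_k|\le\omega^v_k\quad\text{if $k=0$ or $v\in A_{k-1}$},\qquad
|e^v_{k+1}|\le y^v_k+\omega^v_{k+1}\quad\text{if }v\in R_k .
\end{equation}
They remain true if a positive constant is added to every entry of $\omega$. By continuity of $\Phi$, we may thus assume in Steps 1 and 2 that all entries are positive.

\textbf{Step 1} (lengths from an optimal distribution). Put $a^v_k=\gamma^{K-k}\omega^v_k$ and $\Phi=\Phi(\omega)$. Let $J$ be the objective in \eqref{eq:gain} and let $\pi$ be a maximizer. For $c\in\mathcal C$, let $\pi_\eta$ be the mixture of $\pi$, with weight $1-\eta$, and of the point mass at $c$, with weight $\eta$. If $c$ visited a pair with $\pi^v_k=0$, then
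\[
J(\pi_\eta)\ge(1-\eta)J(\pi)+a^v_k\eta^{1/p'}>J(\pi)
\]
for small $\eta>0$, because $1/p'<1$. Hence $\pi^v_k>0$ for all $v\in C_k$, and we can define the \emph{length} of such a pair as
\[
\sigma^v_k=a^v_k(\pi^v_k)^{-1/p}>0 .
\]
The length of a chain is the sum of the lengths of the pairs that it visits. The derivative of $J(\pi_\eta)$ at $\eta=0$ equals $(\text{length of }c-\Phi)/p'$, and it cannot be positive. Therefore every chain in $\mathcal C$ has length at most $\Phi$. Moreover,
\begin{equation}\label{eq:cost}
\sum_{k=0}^K\kappa_k=\Phi,\qquad\text{where }\ \kappa_k=\sum_{v\in C_k}\frac{(a^v_k)^p}{(\sigma^v_k)^{p-1}}=\sum_{v\in C_k}a^v_k(\pi^v_k)^{1/p'} .
\end{equation}

\textbf{Step 2} (a Lyapunov function). For $v\in C_k$, let $\tau^v_k$ be the largest length of a chain whose last pair is $(k,v)$. Such chains visit ancestors only, so $\tau^v_k$ is well defined. If $k=0$ or $v\in A_{k-1}$, then $\tau^v_k=\sigma^v_k$. For $v\in C_{k+1}\cap R_k$,
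\[
\tau^v_{k+1}=\mu^v_k+\sigma^v_{k+1},\qquad\text{where }\ \mu^v_k=\max_{w\in N^v_k}\tau^w_k .
\]
Define
\[
Y_k=\gamma^{p(K-k)}\sum_{v\in C_k}\frac{|e^v_k|^p}{(\tau^v_k)^{p-1}} .
\]
By convexity of $t\mapsto t^p$, for $s,t\ge0$ and $\mu,\sigma>0$ we have
\[
\frac{(s+t)^p}{(\mu+\sigma)^{p-1}}\le\frac{s^p}{\mu^{p-1}}+\frac{t^p}{\sigma^{p-1}} .
\]
Together with \eqref{eq:rec}, this gives $Y_0\le\kappa_0$ and
\[
Y_{k+1}\le\gamma^{p(K-k-1)}\sum_{v\in C_{k+1}\cap R_k}\frac{(y^v_k)^p}{(\mu^v_k)^{p-1}}+\kappa_{k+1}.
\]
Let $h^v=(\mu^v_k)^{1-p}$ on $C_{k+1}\cap R_k$ and $\tilde h^w=(\tau^w_k)^{1-p}$ on $C_k$, both extended by zero. If $h^v>0$ and $w\in N^v_k$, then $w\in C_k$ and $\tau^w_k\le\mu^v_k$, so $\tilde h^w\ge h^v$. Lemma~\ref{lem:local} then yields $Y_{k+1}\le Y_k+\kappa_{k+1}$, and \eqref{eq:cost} gives $Y_K\le\Phi$. By Step 1, $\tau^v_K\le\Phi$ for all $v\in S$. Hence $\|e_K\|^p_S\le\Phi^{p-1}Y_K\le\Phi^p$.

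\textbf{Step 3} (an extremal system). Let now $\omega$ be any nonnegative array, and let $\pi$ be a maximizer in \eqref{eq:gain}. For $k<K$ and $v,w\in V_k$, let $\varphi^{vw}_k$ be the probability that the chain visits both $(k,w)$ and $(k+1,v)$. It vanishes unless $v\in R_k$ and $w\in N^v_k$. Since every chain in $\mathcal C$ continues until time $K$,
\begin{equation}\label{eq:flow}
\sum_v\varphi^{vw}_k=\pi^w_k\quad(w\in V_k),\qquad\sum_w\varphi^{vw}_k\le\pi^v_{k+1}\quad(v\in R_k).
\end{equation}
Define
\[
M^{vw}_k=\frac{\gamma\,\varphi^{vw}_k}{(\pi^v_{k+1})^{1/p'}(\pi^w_k)^{1/p}}
\]
when $\varphi^{vw}_k>0$, and $M^{vw}_k=0$ otherwise. Let $M_k=0$ for $k\ge K$. For $k<K$, H\"older's inequality and the second relation in \eqref{eq:flow} give
\[
|(M_kx)^v|^p\le\gamma^p\sum_{w:\,\pi^w_k>0}\varphi^{vw}_k\,\frac{|x^w|^p}{\pi^w_k}.
\]
Summing over $v$ and using the first relation, we get $\|M_kx\|\le\gamma\|x\|$.

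Consider the affine OMAS with data $(M_k,\omega_{k+1})_{k\ge0}$, started from $e_0=\omega_0$, and let $\xi^v_k=(\pi^v_k)^{1/p'}$. By \eqref{eq:flow}, $\sum_{v\in R_k}\xi^v_{k+1}M^{vw}_k=\gamma\xi^w_k$. Thus \eqref{eq:affine} implies
\[
\langle\xi_{k+1},e_{k+1}\rangle=\gamma\langle\xi_k,e_k\rangle+\langle\xi_{k+1},\omega_{k+1}\rangle ,
\]
and so $\langle\xi_K,e_K\rangle=\Phi(\omega)$. The vector $\xi_K$ is supported in $S$ and has unit $p'$-norm, hence $\|e_K\|_S\ge\Phi(\omega)$. Equality follows from the first claim.
\end{IEEEproof}

\subsection{Stability: necessary and sufficient conditions}

We fix a second exponent $q\in[p,\infty]$, with conjugate $q'$ and the convention $1/\infty=0$.

\begin{definition}[Admissible OMAS]\label{def:adm}
Given $\gamma\in(0,1)$ and $B,H\ge0$, an OMAS is \emph{admissible} if
\begin{enumerate}
\item it is contractive with factor $\gamma$;
\item its TPI has bounded variation: $\|x^e_{k+1}-x^e_k\|_{q,R_k}\le B\,n_{k+1}^{1/q}$ for all $k$;
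\item its join process is bounded: $\|x_{k+1}-x^e_{k+1}\|_{q,A_k}\le H\,n_{k+1}^{1/q}$ for all $k$ and all trajectories.
\end{enumerate}
\end{definition}

For $p=q=2$, these conditions follow from the first three hypotheses of \cite[Theorem~3.9]{FF}. Indeed, as in~\cite{DBFJ}, condition 2) counts the remaining agents only, whereas the open distance of~\cite{FF} contains further nonnegative terms. For $q=\infty$, the bounds hold agent by agent.

Let $\rho_0=0$ and, for $K\ge1$,
\begin{equation}\label{eq:rho}
\rho_K=\frac1{n_K^{1/p}}\max_\pi\sum_{k=1}^K\gamma^{K-k}n_k^{1/q}
\Bigg[B\Big(\sum_{v\in R_{k-1}}(\pi^v_k)^{q'/p'}\Big)^{1/q'}+H\Big(\sum_{v\in A_{k-1}}(\pi^v_k)^{q'/p'}\Big)^{1/q'}\Bigg],
\end{equation}
where $\pi$ ranges over the distributions on the chains that end at time $K$, that is, $S=V_K$. The objective is concave because $1\le q'\le p'$. By path decomposition, the arrays $(\pi^v_k)$ are exactly the node loads of the unit flows toward time $K$ in the time-expanded graph. So \eqref{eq:rho} is a concave flow problem with $O(\sum_{k\le K}(n_k+|E_k|))$ variables. These numbers determine stability completely.

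\begin{theorem}[Exact stability radius of Open Multi-Agent Systems]\label{th:main}
Fix any open network, $1<p<\infty$, $q\in[p,\infty]$, $\gamma\in(0,1)$ and $B,H\ge0$. Let $R^\star=\sup_K\rho_K$.
\begin{enumerate}
\item Every trajectory of every admissible OMAS on this network satisfies
\begin{equation}\label{eq:main}
\frac{\|x_K-x^e_K\|}{n_K^{1/p}}\le\gamma^K\frac{\|x_0-x^e_0\|}{n_K^{1/p}}+\rho_K\qquad\text{for all }K .
\end{equation}
\item For each $K$, some admissible affine OMAS attains equality at time $K$ from $x_0=x^e_0$.
\item There is one admissible affine OMAS all of whose trajectories satisfy
\[
\limsup_{K\to\infty}n_K^{-1/p}\|x_K-x^e_K\|=\limsup_{K\to\infty}\rho_K .
\]
\end{enumerate}
Consequently, all admissible OMAS on the network are open stable if and only if $R^\star<\infty$. In that case, $R^\star$ is the smallest stability radius that is valid for all of them.
\end{theorem}

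\begin{IEEEproof}
Let $\Omega$ be the set of nonnegative arrays with $\omega_0=0$, $\|\omega_k\|_{q,R_{k-1}}\le Bn_k^{1/q}$ and $\|\omega_k\|_{q,A_{k-1}}\le Hn_k^{1/q}$. Take $S=V_K$. Exchanging the two maxima and using the duality between the $q$-norm and the $q'$-norm, we obtain
\begin{equation}\label{eq:rhophi}
\max_{\omega\in\Omega}\Phi(\omega)=n_K^{1/p}\rho_K .
\end{equation}
The disturbance of an admissible OMAS is the sum of an element of $\Omega$ and of an array supported at time $0$. By \eqref{eq:sandwich}, the latter has chain gain at most $\gamma^K\|e_0\|$. Claim 1) thus follows from the first part of Theorem~\ref{th:prop} and subadditivity. Claim 2) follows from the second part, applied to a maximizer in \eqref{eq:rhophi}.

For claim 3), choose times $0=K_0<K_1<\cdots$ such that $\rho_{K_i}\to\limsup_K\rho_K$, spaced so widely that
\[
2\gamma^{K_{i+1}-K_i}n_{K_i}^{1/p}\rho_{K_i}\le\frac1{i+1}.
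\]
Let $\Sigma_i$ be the system of claim 2) for the time $K_{i+1}$. Let $\Sigma$ be the affine OMAS that uses the data $(M_k,\omega_{k+1})$ of $\Sigma_i$ for $K_i\le k<K_{i+1}$. It is admissible. Start both $\Sigma$ and $\Sigma_i$ with zero error. By claim 1), their errors at time $K_i$ differ in norm by at most $2n_{K_i}^{1/p}\rho_{K_i}$. By \eqref{eq:affine}, this difference contracts by $\gamma$ at each step until time $K_{i+1}$. Since $n_{K_{i+1}}\ge1$, the normalized error of $\Sigma$ at that time is at least $\rho_{K_{i+1}}-1/(i+1)$. A nonzero initial error changes the error at time $K$ by at most $\gamma^K\|e_0\|$, which tends to zero. Together with \eqref{eq:main}, this proves claim 3).

If $R^\star<r<\infty$, then by \eqref{eq:main} the choice $\delta=(r-R^\star)n_0^{-1/p}$ satisfies Definition~\ref{def:stab}. If $R<R^\star$, pick $K$ with $\rho_K>R$: the system of claim 2) violates the definition for $r=\rho_K$. Finally, if $R^\star=\infty$, then $\limsup_K\rho_K=\infty$ because each $\rho_K$ is finite, and $\Sigma$ is not open stable with any radius.
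\end{IEEEproof}

\subsection{Stability: explicit criteria}

Take $S=V_K$ and, for $0\le t<K$, define
\[
g_t=\gamma^t\,|C_{K-t}|^{1/p-1/q}\,n_{K-t}^{1/q}\,n_K^{-1/p},
\]
with $g_t=0$ if $C_{K-t}$ is empty. Then
\begin{equation}\label{eq:count}
\min\{B,H\}\Big(\sum_{t<K}g_t^p\Big)^{1/p}\le\rho_K\le B\sum_{t<K}g_t+H\Big(\sum_{t<K}g_t^p\Big)^{1/p}.
\end{equation}
The upper bound follows from \eqref{eq:rhophi}, \eqref{eq:split} and the inequality $\|y\|_{p,C}\le|C|^{1/p-1/q}\|y\|_{q,C}$. The lower bound follows from \eqref{eq:rhophi} and \eqref{eq:sandwich}, with $\omega_k$ equal to $\min\{B,H\}(n_k/|C_k|)^{1/q}$ on $C_k$ and to zero elsewhere, for $1\le k\le K$.

We first give the weakest condition on the population sizes that can replace \eqref{eq:old} in the original setting.

\begin{corollary}[Population sizes]\label{cor:pop}
Let $p=q=2$ and $B>0$, and fix positive integers $\{n_k\}$. All admissible OMAS with these population sizes are open stable if and only if there are $c\ge1$ and $\beta>\gamma$ such that
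\begin{equation}\label{eq:avg}
c^2\,n_K\ge\beta^{2(K-k)}n_k\qquad\text{for all }1\le k\le K .
\end{equation}
In that case, with $\theta=\gamma/\beta$, a stability radius is $c\big(\frac{B}{1-\theta}+\frac{H}{\sqrt{1-\theta^2}}\big)$.
\end{corollary}

\begin{IEEEproof}
Under \eqref{eq:avg} we have $g_t\le c\,\theta^t$, so sufficiency follows from \eqref{eq:count} and Theorem~\ref{th:main}.

For necessity, take $V_k=\{1,\dots,n_k\}$. Consider the affine OMAS with $M_k=\gamma I$, $\omega^1_k=B\sqrt{n_k}$ and $\omega^v_k=0$ for $v\ne1$. From zero initial error we get $\|e_K\|=Bs_K$, where $s_K=\sum_{k=1}^K\gamma^{K-k}\sqrt{n_k}$. If this system is open stable, then $s_K\le c\sqrt{n_K}$ for all $K$ and some $c>1$. Hence
\[
s_K=\gamma s_{K-1}+\sqrt{n_K}\ge\gamma s_{K-1}+s_K/c ,
\]
that is, $s_K\ge\beta s_{K-1}$ with $\beta=\gamma/(1-1/c)>\gamma$. It follows that $c\sqrt{n_K}\ge\beta^{K-k}s_k\ge\beta^{K-k}\sqrt{n_k}$.
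\end{IEEEproof}

In the system used for necessity, each $F_k$ is a contraction and the TPI vanishes on all agents that join or leave. The equivalence therefore also holds with the original first three hypotheses of~\cite{FF} in place of admissibility.

When $q>p$, a bound on the degrees allows faster departures.

\begin{corollary}[Departure rate and degree]\label{cor:deg}
Let $\beta\in(0,1]$ and $\Delta\in\{0,1,2,\dots\}\cup\{\infty\}$. Consider the open networks with $n_{k+1}\ge\beta^2n_k$ and $|N^v_k|\le\Delta+1$ for all $k$ and $v$, and let
\[
\theta=\gamma\,\beta^{-2/q}\min\{\Delta+1,\beta^{-2}\}^{1/p-1/q}.
\]
If $\theta<1$, every admissible OMAS on such a network is open stable with radius
\[
\frac{B}{1-\theta}+\frac{H}{(1-\theta^p)^{1/p}} .
\]
If $\theta\ge1$ and $B,H>0$, some undirected network of this kind carries an admissible OMAS that is not open stable.
\end{corollary}

\begin{IEEEproof}
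Put $b=\beta^{-2}$ and $a=\min\{\Delta+1,b\}$. We have $n_{K-t}\le b^tn_K$ and $|C_{K-t}|\le a^tn_K$. Thus $g_t\le\theta^t$, and the first claim follows from \eqref{eq:count}.

For the second claim, fix $T\ge1$ and define $c_0=s_0=L$, $c_{t+1}=\lfloor ac_t\rfloor$ and $s_{t+1}=\lfloor bs_t\rfloor$. Both sequences are nondecreasing, and $c_t\le s_t$. If the integer $L$ is large enough, then $c_t\ge La^t/2$ and $s_t\ge Lb^t/2$ for all $t\le T$.

Build a block of $T+1$ consecutive graphs, ending at some time $K$, with $V_{K-t}=\{1,\dots,s_t\}$ for $0\le t\le T$. The graph $G_K$ has no edges. For $t<T$, the edges of $G_{K-t-1}$ form disjoint stars with centers $1,\dots,c_t$ and leaves $c_t+1,\dots,c_{t+1}$, with at most $\Delta$ leaves per center. This is possible because $c_{t+1}\le(\Delta+1)c_t$. Then $C_{K-t}=\{1,\dots,c_t\}$, so $g_t\ge2^{-1/p}\theta^t$ for $t<T$. By \eqref{eq:count}, $\rho_K\ge\min\{B,H\}(T/2)^{1/p}$.

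Concatenate such blocks for $T=1,2,\dots$, with increasing values of $L$, so that the population does not decrease from one block to the next. The resulting network satisfies both constraints and has $R^\star=\infty$.
\end{IEEEproof}

For $p=q=2$ we get $\theta=\gamma/\beta$ and a radius no larger than $(B+H)/(1-\gamma/\beta)$, so Corollary~\ref{cor:deg} contains the theorem of~\cite{FF}. (Its case $\beta>1$ is covered by Corollary~\ref{cor:pop}, and its case $\gamma=0$ by letting $\gamma\to0$.) For $p=2$ and $q=\infty$, the condition $\theta<1$ reads $\gamma<\max\{\beta,(\Delta+1)^{-1/2}\}$.

Finally, we remove every restriction on departures. We say that a network has \emph{growth at most} $\{b_t\}$ if $|C_{K-t}|\le b_t$ whenever $S$ is a single agent and $0\le t\le K$.

\begin{corollary}[Arbitrary departures]\label{cor:growth}
Let $q=\infty$ and $\Gamma=\sum_{t\ge0}\gamma^tb_t^{1/p}$.
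\begin{enumerate}
\item If $\Gamma<\infty$, every admissible OMAS on a network of growth at most $\{b_t\}$ is open stable with radius $\max\{B,H\}\,\Gamma$. In particular, this applies to every $\gamma<1$ if $b_t^{1/t}\to1$.
\item Let $B,H>0$. Let $\mathcal G$ be a countable undirected graph of bounded degree, and let $b_t$ be the largest cardinality of its balls of radius $t$. All admissible OMAS whose graphs are finite subgraphs of $\mathcal G$ are open stable if and only if $\Gamma<\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For $S=V_K$ we have $|C_{K-t}|\le b_tn_K$. Hence \eqref{eq:sandwich} and \eqref{eq:rhophi} give $\rho_K\le\max\{B,H\}\Gamma$. This proves the first claim and the sufficiency in the second.

Let $\mathcal B(v,t)$ denote the balls of $\mathcal G$, and let $\Lambda=\sup_v\sum_{t\ge0}\gamma^{pt}|\mathcal B(v,t)|$. Suppose that $\Lambda<\infty$. Then $\gamma^{pt}b_t\le\Lambda$ for all $t$. Multiplying $|\mathcal B(v,T)|\le|\mathcal B(v,t)|\,b_{T-t}$ by $\gamma^{pT}$ and summing over $t\le T$, we get $(T+1)\gamma^{pT}b_T\le\Lambda^2$. So $\gamma^{pT}b_T<1$ for some $T\ge1$. Since $b_{s+t}\le b_sb_t$, this implies $\Gamma<\infty$.

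Therefore, if $\Gamma=\infty$, there are $v_i$ and $T_i$ with $\sum_{t<T_i}\gamma^{pt}|\mathcal B(v_i,t)|\to\infty$. Concatenate blocks in which $G_{K-t}$ is the subgraph induced by $\mathcal B(v_i,t)$, for $0\le t\le T_i$. At the end $K$ of the $i$th block, $n_K=1$ and $C_{K-t}=\mathcal B(v_i,t)$. By \eqref{eq:count}, $R^\star=\infty$.
\end{IEEEproof}

\section{Application: Matrix-weighted Open Proportional Dynamic Consensus}\label{sec:app}

In this section $p=2$. For $m=1$, Dynamics~\ref{dyn} under Assumption~\ref{ass} also contracts in the infinity norm, which is the setting of~\cite{DFG}. For $m\ge2$ this can fail. Take zero references, orthonormal vectors $f_1,f_2$, and an agent $v$ with state $(f_1+f_2)/\sqrt2$ whose two neighbors have states $f_i$ and weights $f_if_i^\top$. These three states have unit norm, but $|F^v_k(x)|=1-\alpha+(\sqrt2-1)\varepsilon$, which exceeds one for small $\alpha$. Our results nevertheless bound the error of every agent.

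\begin{theorem}[Stability under arbitrary arrivals and departures]\label{th:opdc}
Consider Dynamics~\ref{dyn} under Assumption~\ref{ass}. Let $\bar u_k$ be the average of the references at time $k$, and suppose that $|u^v_k-\bar u_k|\le\Pi$ and $|\bar u_{k+1}-\bar u_k|\le U$ for all $k$ and $v$. Put $\lambda=2(\ell_1+\ell_2)/\ell_0$ and
\[
Q=(\alpha\Pi+U)\sum_{t\ge0}(1-\alpha)^t(1+\lambda t)^{d/2}+\Pi\Big(\sum_{t\ge0}(1-\alpha)^{2t}(1+\lambda t)^d\Big)^{1/2}.
\]
Then, for all $K$ and $v\in V_K$,
\begin{equation}\label{eq:track}
|x^v_K-\bar u_K|\le(1-\alpha)^K\|x_0-x^e_0\|+Q ,
\end{equation}
and the system is open stable with radius $Q+\Pi$.
\end{theorem}

\begin{IEEEproof}
We apply Theorem~\ref{th:prop} around the sequence $z^v_k=\bar u_k$.

\textbf{Step 1} (contraction). We have $F_k(x)=((1-\alpha)I-\varepsilon L_k)x+\alpha u_k$, where $L_k$ is the symmetric matrix with
\[
x^\top L_kx=\sum_{\{v,w\}}(x^v-x^w)^\top W^{vw}_k(x^v-x^w),
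\]
the sum being over the undirected edges. Assumption~\ref{ass} gives $0\preceq\varepsilon L_k\preceq I$. The linear part of $F_k$ thus has its spectrum in $[-\alpha,1-\alpha]$, and $F_k$ is a contraction with $\gamma=1-\alpha$. Since $L_kz_k=0$, we have $x^e_k-z_k=(I+\frac\varepsilon\alpha L_k)^{-1}(u_k-z_k)$. Therefore
\begin{equation}\label{eq:tpi}
\|x^e_k-z_k\|\le\sqrt{n_k}\,\Pi .
\end{equation}

\textbf{Step 2} (growth). The ancestors at time $K-t$ of an agent $v\in V_K$ lie within distance $t(\ell_1+\ell_2)$ of the position of $v$ at time $K$. The open balls of radius $\ell_0/2$ centered at them are disjoint. Comparing volumes gives $|C_{K-t}|\le(1+\lambda t)^d$.

\textbf{Step 3} (disturbance). For $v\in R_k$,
\[
F^v_k(z_k)-z^v_{k+1}=\alpha(u^v_k-\bar u_k)+\bar u_k-\bar u_{k+1},
\]
so $\omega^v_{k+1}\le\alpha\Pi+U$. For $v\in A_k$, $\omega^v_{k+1}\le\Pi$. Theorem~\ref{th:prop} with $S=\{v\}$, inequality \eqref{eq:split} and Step 2 give
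\begin{equation}\label{eq:pre}
|x^v_K-\bar u_K|\le\gamma^K\|x_0-z_0\|+Q .
\end{equation}

\textbf{Step 4} (initial state). Suppose first that $x_0=x^e_0$. Extend the system backward by $T$ steps, keeping the graph, weights, positions, references and state equal to those at time $0$. The extended system satisfies the same assumptions, so \eqref{eq:pre} holds with $\gamma^{K+T}$ in place of $\gamma^K$. Letting $T\to\infty$ gives $|x^v_K-\bar u_K|\le Q$.

Any two trajectories agree on the arriving agents, so their difference contracts by $\gamma$ at each step. This proves \eqref{eq:track} for every $x_0$. Together with \eqref{eq:tpi}, it gives $\|x_K-x^e_K\|/\sqrt{n_K}\le\|x_0-x^e_0\|+Q+\Pi$, which implies open stability.
\end{IEEEproof}

\section{Numerical examples}\label{sec:num}

We evaluate our formulas for $p=2$ and $\gamma=0.9$, the contraction factor in the simulations of~\cite{FF}. With this value, condition \eqref{eq:old} fails as soon as the population drops by $19\%$ in a single step. The values below are computed from closed-form expressions.

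First, let $q=2$ and let the population vary arbitrarily between $100$ and $200$ agents. Condition \eqref{eq:avg} holds with $c=\sqrt2$ and $\beta=1$. Corollary~\ref{cor:pop} then gives stability with a radius of at most $14.2B+3.3H$.

Second, let $q=\infty$ and $B=H=1$, and let the population halve at each step: $V_{K-t}=\{1,\dots,2^t\}$ for $0\le t\le T<K$. Suppose that at time $K-t-1$ each agent $i\le2^t$ is linked to agent $i+2^t$ only. The uniform distribution on the $2^T$ chains from time $K-T$ to time $K$ has $\pi^v_{K-t}=2^{-t}$. Hence $\rho_K\ge\sum_{t=0}^T(0.9\sqrt2)^t$, which exceeds $577$ for $T=20$ and diverges with $T$. Suppose instead that, at all times, only agents with consecutive labels are linked. Corollary~\ref{cor:growth} and Jensen's inequality then give, for every $T$,
\[
R^\star\le\sum_{t\ge0}0.9^t\sqrt{2t+1}\le10\sqrt{19}<44 .
\]
The two networks have the same agent sets, so no criterion based on population sizes can distinguish them.

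Third, let $q=\infty$ and $H=B$, and let $\mathcal G$ be the lattice $\integer^2$ with eight neighbors per site. Corollary~\ref{cor:growth} gives the radius
\[
B\sum_{t\ge0}\gamma^t(2t+1)=\frac{1+\gamma}{(1-\gamma)^2}\,B=190B
\]
for all join and leave processes. This value cannot be lowered. Indeed, let $G_{K-t}$ be induced by $\{-t,\dots,t\}^2$ for $0\le t\le T<K$. Draw $\zeta$ uniformly in $(-\frac12,\frac12)^2$, and let $v_{K-t}$ be the lattice point nearest to $(2t+1)\zeta$. Consecutive points differ by at most one in each coordinate, so they form a chain. Each $v_{K-t}$ is uniform on $V_{K-t}$, hence $\rho_K\ge B\sum_{t=0}^T\gamma^t(2t+1)$, and $T$ is arbitrary.

\section{Conclusions}\label{sec:concl}

We have determined, for every open network, the worst-case stability radius of contractive OMAS with a unique point of interest and bounded disturbances. One flow problem provides both a Lyapunov function that is valid for all nonlinear systems in the class and an affine system that attains the bound. The resulting criteria show when the usual limit on departures can be averaged, relaxed or dropped.

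The characterization concerns the whole class, and a particular algorithm may have a smaller radius. Two questions remain open. The first is to find the exact radius for narrower classes, such as gradient dynamics with small steps. The second is to treat sets of fixed points, where the projection onto the set is not local and Lemma~\ref{lem:local} does not apply directly.

\end{document}
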